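\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=3cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pv}{\mathsf{p}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\RSS}{RSS}

\title{Finite-sample valid testing in generalized linear models with an unknown monotone link and ignored independent variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust score tests in generalized linear models generally control the type I error only asymptotically. They also need a correct mean, which an ignored variable can destroy. We give a permutation test of a zero regression coefficient that keeps its level for every sample size and design. It assumes only that the response is an unknown function of the linear predictor and an exchangeable error, nondecreasing in the former. This allows unknown links and distributions, overdispersion that varies with the linear predictor, and ignored additive variables that are independent of the design.

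For power, suppose that the tested covariate has independent, bounded, nondegenerate entries whose means are affine in the $p$ nuisance covariates. If $p=o(\sqrt n/\log n)$, then in canonical-link models with natural parameters in a compact set, the test is asymptotically equivalent to the efficient score test, for every nuisance design. This condition on $p$ is sharp, including the logarithm. Once $p$ is of order $\sqrt n/\log n$, there are designs on which every test that is valid in logistic regression with one ignored binary variable has trivial power against a root-$n$ alternative. Under smoothness and monotone likelihood ratio conditions, and given a pilot estimate of the nuisance direction, the test also adapts to an unknown link and distribution.
\end{abstract}

\section{Introduction}

This paper is about testing whether a coefficient of a generalized linear model (GLM) is zero, when the other coefficients are unknown and the model may be wrong. We ask whether a test can have a guaranteed level in finite samples under such misspecification, and how much power the guarantee costs.

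\citet{hgf} proposed to flip the signs of individual score contributions, as a protection against overdispersion, heteroscedasticity and ignored variables. Their test is exact if the nuisance parameters are known and the contributions are symmetric. With estimated nuisance parameters its justification is asymptotic. \citet{desantis} extended that justification to arbitrary variance misspecification. \citet{ainiu} obtained a permutation test with a similar asymptotic guarantee, which is also valid in finite samples when the tested covariate is independent of everything else. The asymptotic results assume a fixed number of nuisance parameters and a correct mean. For the logit link, an ignored variable changes the form of the mean even if it is independent of the design, and the rejection probability of a score test under the null hypothesis can then tend to one (Section~\ref{robust}).

For linear models with exchangeable additive errors, permutation tests with finite-sample guarantees were given by \citet{leibickel}, \citet{guan} and \citet{wen}. They remove the nuisance effect by linear projection, which is not possible under a nonlinear link. Conditional randomization tests place the assumptions on the distribution of the tested covariate instead \citep{candes}. Local permutation tests rely on smoothness to bound their excess error \citep{kim}. Some assumption is unavoidable \citep{shah}. The work closest to ours is that of \citet{hore}, who obtain finite-sample validity by swapping responses within matched pairs. They require the response to be stochastically increasing in a \emph{known} partial order of the nuisance covariates. In a GLM the order depends on the unknown coefficients.

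We construct a test that is valid for every sample size and design, provided that the response is monotone in the linear predictor and the errors are exchangeable (Theorem~\ref{valid}). Our main result says exactly how many nuisance parameters such a guarantee can tolerate without losing local power. Suppose that the tested covariate is bounded and equals an affine function of the $p$ nuisance covariates plus independent, nondegenerate noise. If
\begin{equation}\label{threshold}
p=o(\sqrt n/\log n),
\end{equation}
then in regular canonical-link GLMs our test is asymptotically equivalent to the efficient score test, whatever the nuisance design (Theorem~\ref{equiv} and Corollary~\ref{canonical}). If \eqref{threshold} fails, no valid test has this property. The obstruction is already present in logistic regression with a single ignored binary variable (Theorem~\ref{lower}).

The test uses the fact that the nuisance coefficients matter only through the order in which they put the observations. For a given order, we approximate the score by a stratified two-sample permutation statistic that monotonicity can only push downwards. We then maximize the $p$-value over a confidence set of orders, following \citet{berger}. There can be up to $n^{2p}$ orders, and the main work is to show that the maximization costs nothing under \eqref{threshold}.

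Section~\ref{known} treats a known order and Section~\ref{unknown} an unknown one, including adaptation to an unknown link and distribution. Section~\ref{many} shows that \eqref{threshold} is necessary. Proofs are collected in Appendices~\ref{applem} and~\ref{appproofs}.

\section{Models with a known nuisance direction}\label{known}

Let $x=(x_1,\dots,x_n)'$ be the covariate of interest and let $Z$ be the matrix with rows $z_1,\dots,z_n\in\R^p$, where $p\ge1$.

\begin{assumption}\label{model}
The responses are $Y_i=h(\beta x_i+z_i'\gamma,\,U_i)$, where $h$ is real-valued, measurable and nondecreasing in its first argument. The errors $U_1,\dots,U_n$, which may be vectors, are exchangeable given $(x,Z)$.
\end{assumption}

Any intercept is part of $h$. We test $H_0:\beta=0$ against $\beta>0$ at level $\alpha\in(0,1)$. Applying the test to $x$ and to $-x$ at level $\alpha/2$ gives a two-sided test. A test is \emph{valid} if, under $H_0$ and conditionally on $(x,Z)$, it rejects with probability at most $\alpha$ for all $\gamma$, $h$ and error distributions.

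Write $\eta_i=z_i'\gamma$. An ordering $\pi$ of the $n$ units is \emph{correct} if $\eta_i$ is nondecreasing along it. In this section a correct ordering is given.

\subsection{Basic permutation test}

Consider a partition of the units into blocks and a weight vector $w\in\R^n$. We call them \emph{admissible} for $\pi$ if every block is of one of two kinds. Either $w$ vanishes on the block, or it takes one positive and one negative value there, sums to zero, and all units with positive weight precede all units with negative weight.

Let $y_i$ be a nondecreasing function of $Y_i$, the same function being used throughout a block. Let $G$ be the group of permutations within blocks, and define
\begin{equation}\label{pvalue}
\pv=\frac1{|G|}\,\#\Big\{g\in G:\ \sum_iw_iy_{g(i)}\ge\sum_iw_iy_i\Big\}.
\end{equation}
For blocks of two units this is a sign-flipping test on differences.

\begin{proposition}\label{basic}
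Suppose that Assumption~\ref{model} and $H_0$ hold. If the blocks, weights and transformations depend only on $(x,Z)$, and the blocks and weights are admissible for a correct ordering, then $\PP(\pv\le\alpha\mid x,Z)\le\alpha$.
\end{proposition}

The coupling behind this proposition is known. \citet{hore} use it for pairs and \citet{caughey} for bounded null hypotheses in experiments.

\subsection{Choosing the blocks}\label{blocks}

To imitate a score test, $w$ must be close to a prescribed vector $a$, the residual of $x$ given $Z$. Pairs produce weights that are symmetric around zero, so they cannot reproduce a skewed $a$. The following construction can.

Let $K$ and $b$ be positive integers, and let each $a_i$ be a multiple of $1/K$ in $[-K,K]$. We allow the units to be divided into at most $K$ strata, and carry out these steps in each stratum.

\begin{enumerate}
\item Sort the units by $\pi$ and cut them into \emph{windows} of $b$ consecutive units, the last one possibly shorter. Let $\tilde a_i$ be $a_i$ minus its window mean. A \emph{cell} consists of the units of one window that share a value of $\tilde a_i$. Let $M_t$ be the sum of the positive $\tilde a_i$ in the first $t$ windows and $M$ their sum over all windows. Put $\Delta=\max_t(M_t-M_{t-1})$.
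\item Represent unit $i$ by a half-open interval of length $|\tilde a_i|$. Lay the positive units end to end on $[\Delta,M+\Delta)$, window by window, and cell by cell within a window. Lay the negative units on $[0,M)$ in the same way. The \emph{position} of a unit is the left endpoint of its interval.
\item Cut $[0,M+\Delta)$ into \emph{pieces} at the endpoints of the ranges occupied by the cells. Units whose positions lie in the same piece form a block. Each cell with $\tilde a_i=0$ also forms a block. Let $w_i$ be $\tilde a_i$ minus its block mean.
\end{enumerate}

The shift by $\Delta$ makes positive units meet negative units from later windows only, as in the matching across bins of \citet{hore}. Matching by length makes most block means nearly zero. Lemma~\ref{blocklemma} shows that the result is admissible and that $w$ is close to $\tilde a$.

\subsection{Robustness}\label{robust}

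Assumption~\ref{model} holds for independent responses from any family of distributions that is stochastically increasing in the linear predictor: let $h$ be the quantile function and $U_i$ uniform. Examples are GLMs with an increasing link and common dispersion, negative binomial regression, cumulative link models and transformation models. The assumption is preserved if an ignored i.i.d.\ variable, independent of the design and the errors, is added to the linear predictor, since that variable can be included in $U_i$. The same is true of hidden batch effects when units are allocated to batches at random. No moments and no smoothness are required. The variance may depend on the covariates only through the linear predictor, however.

The following example shows why ignored variables matter. Let $z_i$ be uniform on $\{0,1,2\}$. Let $Y_i$ be binary with log odds $z_i\log3+V_i$, where the ignored $V_i$ equals $\pm\log 3$ with equal probability. The means of $Y_i$ at the three values of $z_i$ are $1/2$, $7/10$ and $6/7$, and their log odds are not linear in $z_i$. The limiting residual function of a logistic fit is therefore nonzero. It is orthogonal to $1$ and $z$, so it cannot be orthogonal to $z^2$. If $x_i$ is $z_i^2$ plus independent bounded noise, the score for $\beta$ is of order $n$, while its sign-flipped versions are of order $\sqrt n$. The two-sided sign-flipping score test then rejects the true null hypothesis with probability tending to one. Assumption~\ref{model} holds in this example.

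\section{Unknown nuisance parameters}\label{unknown}

Let $\Pi$ be the set of orderings obtained by sorting the values $z_i'\tilde\gamma$, with ties broken by index, as $\tilde\gamma$ ranges over $\R^p$. It contains a correct ordering. A member of $\Pi$ is determined by the signs of $k=\binom n2$ linear forms in $\tilde\gamma$. The largest possible number $s(k,p)$ of sign patterns satisfies $s(k,p)\le s(k-1,p)+2s(k-1,p-1)$, so that $s(k,p)\le(2k+1)^p$ by induction. Hence
\[
N:=|\Pi|\le n^{2p}.
\]

\subsection{Finite-sample valid test}\label{test}

The user chooses $K$, $b$ and $\delta\in(0,\alpha)$. Using only $(x,Z)$, the user also chooses predictions $\hat x_i$ of $x_i$, at most $K$ strata, and for each stratum a nondecreasing \emph{working score} with values in $[0,K]$. Write $\psi_i$ for the working score of unit $i$, and put $y_i=\psi_i(Y_i)/K$.

To obtain $a_i$, truncate $x_i-\hat x_i$ to $[-K,K]$ and round it at random to one of the two nearest multiples of $1/K$. The roundings are independent and unbiased. For $\pi\in\Pi$, let $\pv_\pi$ be the $p$-value \eqref{pvalue} for the blocks and weights of Section~\ref{blocks}.

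We discard orderings that fit badly, using a version of least squares in the monotone single index model \citep{balabdaoui}. Let $v=(v^1,v^2)\in[0,1]^{2n}$, where $v^1_i=y_i$ and $v^2_i=(y_i)^2$. The squares serve to control the variance of the permutation distribution. Put $L=\lceil n^{1/3}\rceil$. Let $\F_\pi$ be the set of $f=(f^1,f^2)\in\{0,1/L,\dots,1\}^{2n}$ whose two halves are nondecreasing along $\pi$ within each stratum. Define
\begin{gather*}
\RSS(\pi)=\min_{f\in\F_\pi}\|v-f\|^2,\qquad R=L+8\log\{2N(n+1)^{2KL}/\delta\},\\
\C=\Big\{\pi\in\Pi:\ \RSS(\pi)\le\min_{\pi'\in\Pi}\RSS(\pi')+R\Big\}.
\end{gather*}
The test is
\[
\phi_n=\one\Big\{\max_{\pi\in\C}\pv_\pi\le\alpha-\delta\Big\}.
\]

\begin{theorem}\label{valid}
Under Assumption~\ref{model}, the test $\phi_n$ is valid for all $n$ and $p$, all designs, and all the choices described above.
\end{theorem}

The choices may also depend on a pilot subsample that is left out of the test, because the remaining errors are exchangeable given those of the pilot.

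\subsection{Equivalence with the score test}

For the study of power we take $x$ to be random. The design $Z$, the strata and the working scores are nonrandom. All of these, as well as $\gamma$ and $h$, may change with $n$.

\begin{assumption}\label{asym}
The $U_i$ are i.i.d.\ and independent of $x$. The $x_i$ are independent, and $\xi_i=x_i-\E x_i$ satisfies $\E e^{t\xi_i}\le e^{Ct^2}$ for all $t$, with $C$ a constant. For each $i$, $\ell_i$ is a function of $Y_i$. Under $H_0$ we have $\E\ell_i=0$, $\sum_i\E\ell_i^2=O(n)$, and $\sum_i\E(\ell_i^2\one\{|\ell_i|>\epsilon\sqrt n\})=o(n)$ for every $\epsilon>0$. Finally, $\sigma_n^2=\sum_i\E\xi_i^2\,\E\ell_i^2$ satisfies $\liminf\sigma_n^2/n>0$.
\end{assumption}

With $\Phi$ the standard normal distribution function, define the oracle test
\[
\phi_n'=\one\{S_n>\Phi^{-1}(1-\alpha)\},\qquad S_n=\sigma_n^{-1}\sum_i\xi_i\ell_i .
\]
Suppose that $\ell_i$ is the derivative of the true log-likelihood of $Y_i$ with respect to its linear predictor, and that $\E x_i$ is affine in $z_i$. Then $\sum_i\xi_i\ell_i$ is the residual of the score $\sum_ix_i\ell_i$ after projection on the scores for $\gamma$ and the intercept. So $\phi_n'$ is the efficient (or effective) score test of the true parametric model, evaluated at the true nuisance parameters.

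\begin{theorem}\label{equiv}
Suppose that Assumptions~\ref{model} and~\ref{asym} hold. Let $K\to\infty$ with $K=O(\log n)$, and take $b=\lceil\sqrt n/K^4\rceil$ and $\delta=1/n$. Suppose that, under $H_0$,
\begin{enumerate}
\item[(i)] $\PP(\max_i|x_i-\hat x_i|\le K)\to1$;
\item[(ii)] $\log N\le D$ and $\|\hat x-\E x\|^2=O_P(D)$, for a sequence $D$ with $K^{10}D=o(\sqrt n)$;
\item[(iii)] $\sum_i\var\{\psi_i(Y_i)-\ell_i\}=o(n)$.
\end{enumerate}
Then $\PP(\phi_n=\phi_n')\to1$ under $H_0$ and under every sequence of distributions contiguous to it. Under $H_0$ the rejection probability tends to $\alpha$.
\end{theorem}

Apart from the bound on $N$, nothing is assumed about $Z$. The parameter $\gamma$ need not be identifiable and $h$ need not be continuous. For canonical links the working score is simply a truncation of $Y_i$, so a single test serves linear, logistic and Poisson regression.

\begin{corollary}[Canonical links]\label{canonical}
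Let the $Y_i$ follow a GLM with canonical link and fixed dispersion, whose natural parameters under $H_0$ lie in a fixed compact subset of the interior of the parameter space. Let $\ell_i=Y_i-\E Y_i$, with the mean taken under $H_0$. Let the $x_i$ be independent, with variances bounded away from zero and means affine in $z_i$. Suppose that either
\begin{enumerate}
\item[(a)] the $x_i$ are uniformly bounded and $p=o(\sqrt n/\log n)$, or
\item[(b)] the $\xi_i$ are uniformly sub-Gaussian and $p=o(\sqrt n/\log^{11}n)$.
\end{enumerate}
Use one stratum, with $\psi_i(Y_i)$ equal to $Y_i+K/2$ truncated to $[0,K]$. Let $\hat x$ be the least squares fit of $x$ on an intercept and $Z$. In case (a), truncate $\hat x_i$ to $[-K/2,K/2]$ and take $K=\lceil\min\{\log n,(\sqrt n/(p\log n))^{1/11}\}\rceil$. In case (b), take $K=\lceil\log n\rceil$. Then, with $b$ and $\delta$ as in Theorem~\ref{equiv}, the conclusions of that theorem hold for every sequence of designs $Z$.
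\end{corollary}

\subsection{Unknown link and distribution}

When the model is not a canonical GLM, the working scores can be learned. As in \citet{bickel}, we use a vanishing fraction of the data for this: a pilot sample of $2\lceil n/\log n\rceil$ further observations. Its first half supplies an estimate $\hat\gamma$ of the direction of $\gamma$. Its second half is used for score matching \citep{hyvarinen}.

Fix a countable family of smooth, compactly supported functions on $\R$ that is uniformly dense among the continuous, compactly supported ones, and whose nonnegative members are dense among the nonnegative ones. Let $g_1=0,g_2,\dots$ enumerate the finite sums
\[
g(y,\eta)=c_0(\eta)+\sum_{k\ge1}c_k(\eta)\one\{y>t_k\},
\]
with rational $t_k$, with all $c_k$ in this family, and with $c_k\ge0$ for $k\ge1$. Consider those $g_j$ with $j\le K$ that vanish for $|\eta|>K^{1/4}$ and for which $|g_j|$, $|\partial_\eta g_j|$ and $|\partial_\eta^2g_j|$ are at most $K^{1/4}$. Among them, let $\hat g$ minimize the average of $(g^2+2\partial_\eta g)(Y_i,z_i'\hat\gamma)$ over the second half of the pilot.

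Divide $[-\sqrt K,\sqrt K]$ into $K$ equal intervals, and let $\bar\eta_i$ be the midpoint nearest to $z_i'\hat\gamma$. Stratify by $\bar\eta_i$ and, for $K\ge3$, put $\psi_i(y)=K/2+\hat g(y,\bar\eta_i)$. The resulting test is valid by Theorem~\ref{valid}.

\begin{proposition}[Adaptation]\label{adapt}
Let the $(x_i,z_i)$ be i.i.d.\ and independent of the i.i.d.\ errors $U_i$. Let Assumption~\ref{model} hold, with $h$ and the error distribution not depending on $n$. Suppose that, conditionally on $Z$ and with nonrandom constants, $x$ and $p$ are as in Corollary~\ref{canonical}, and choose $\hat x$, $K$, $b$ and $\delta$ as there. Suppose further that, under $H_0$:
\begin{enumerate}
\item[(i)] $\eta_1$ has a fixed, continuously differentiable density $q$ with finite Fisher information for location;
\item[(ii)] $h(\eta,U_1)$ has a positive density with respect to a $\sigma$-finite measure, this density is continuously differentiable in $\eta$, and its score $\ell(y,\eta)$ is nondecreasing in $y$ with $0<\E\ell(Y_1,\eta_1)^2<\infty$;
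\item[(iii)] $\E\{(z_1'\hat\gamma-c\eta_1)^2\mid\hat\gamma\}=O_P(n^{-\kappa})$ for some constants $c,\kappa>0$.
\end{enumerate}
Then the conclusions of Theorem~\ref{equiv} hold with $\ell_i=\ell(Y_i,\eta_i)$, where $\xi_i$ and $\sigma_n$ are defined conditionally on $Z$.
\end{proposition}

For centred Gaussian $z_i$, condition (iii) is met by least squares regression of a bounded, strictly increasing function of $Y_i$ on $z_i$. The population coefficient is then a positive multiple of $\gamma$ \citep{brillinger}, and the error in (iii) is $O_P(p\log n/n)$. Condition (ii) holds for negative binomial regression with log link and an ignored normal variable, because monotone likelihood ratios are preserved under composition \citep{karlin}. With Gaussian covariates, this is the ignored-nuisance model simulated by \citet{hgf}. In that model our test is valid for every $n$, and it is asymptotically equivalent to the score test that knows the true mixture distribution.

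\section{Many nuisance parameters}\label{many}

We now show that \eqref{threshold} is needed by every test, even if much less robustness is demanded. Consider logistic regression with one ignored binary variable:
\begin{equation}\label{small}
\operatorname{logit}\PP(Y_i=1\mid V_i)=\gamma_0+z_i'\gamma+\lambda V_i .
\end{equation}
The pairs $(Y_i,V_i)$ are independent given the design, and $V_i$ is Bernoulli$(1/2)$. Let $\mathbb Q_n$ be the alternative under which the $x_i$ are i.i.d.\ Bernoulli$(1/2)$ and the $Y_i$ follow the ordinary logistic model with log odds $\tau x_i/\sqrt n$, for a constant $\tau>0$.

\begin{theorem}\label{lower}
Suppose that $Z$ is one of the following:
\begin{enumerate}
\item[(a)] the nonrandom design constructed in the proof, which exists for large $n$ whenever $p\ge16\tau\sqrt n/\log n$;
\item[(b)] a matrix of i.i.d.\ standard normal entries, independent of $(x,Y)$ under $\mathbb Q_n$, with $p\ge\tau\sqrt n\log n$.
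\end{enumerate}
Let $\tilde\phi_n$ be any tests, possibly randomized, that have level $\alpha$ in model \eqref{small} given $(x,Z)$, for all $x\in\{0,1\}^n$ and all $(\gamma_0,\gamma,\lambda)$. Then $\limsup_n\E_{\mathbb Q_n}\tilde\phi_n\le\alpha$.
\end{theorem}

Under $\mathbb Q_n$ the power of the oracle test tends to $\Phi\{\tau/4-\Phi^{-1}(1-\alpha)\}>\alpha$. By Corollary~\ref{canonical}(a), our test attains this limit on all designs when \eqref{threshold} holds. If \eqref{threshold} fails, part (a) applies along a subsequence for some $\tau>0$. Thus \emph{valid tests that attain the oracle power against $\mathbb Q_n$, for all $\tau>0$ and all sequences of designs, exist if and only if $p=o(\sqrt n/\log n)$}. Part (b) shows that the exponent $1/2$ is also the right one for Gaussian designs.

To see where the logarithm comes from, note that $\mathbb Q_n$ is obtained from a null distribution by forcing $x_i=Y_i=1$ on a random set of about $\tau\sqrt n/4$ units. If a hyperplane in the space of nuisance covariates separates this set from the other units, the forcing can be attributed to $Z$. It is not necessary to separate arbitrary sets. It suffices to separate sets that cannot be distinguished from random ones through the noise. Lines in a thin grid have this property while containing of order $\log n$ points each, and a line can be separated with a fixed number of covariates. Such grids are familiar from incidence geometry \citep{elekes}.

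\section*{Discussion}

Monotonicity in the linear predictor and exchangeable errors suffice for finite-sample control of the type I error, with unknown nuisance coefficients and an unknown link. Under the conditions of Corollary~\ref{canonical}(a) this protection is asymptotically free below $\sqrt n/\log n$ nuisance parameters. From that order on, there are designs on which it is not.

The guarantee complements that of the sign-flipping score test. That test allows variances that depend arbitrarily on the covariates, and needs a correct mean. Rejecting only when both tests reject retains both guarantees.

Our results concern what is attainable. The test searches up to $n^{2p}$ orderings, which is feasible only for small $p$. Its constants were chosen for the proofs, and we make no claim about its power in small samples. When $\E x_i$ is not affine in $z_i$, Theorem~\ref{equiv} still applies if that mean is estimated well enough, but we do not claim that its limiting test is then optimal. For Gaussian designs, our bounds locate the threshold only up to a factor $\log^2n$.

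\appendix

\section{Two lemmas}\label{applem}

Below, $C$ denotes a constant that may change from line to line. For a block $B$, let $w_B$ be the restriction of $w$ to $B$, and let $\osc_Bf=\max_Bf-\min_Bf$.

\begin{lemma}\label{blocklemma}
Put $r=K^2(n/b+K)$. The construction of Section~\ref{blocks} is admissible for $\pi$. It produces at most $6r$ blocks, each of at most $2b$ units, and $|w_i|\le4K$. Moreover,
\begin{equation}\label{close}
\|w-\tilde a\|^2\le C(K^2r+K^3b),
\end{equation}
and every $f\in[0,1]^n$ that is nondecreasing along $\pi$ within strata satisfies
\begin{equation}\label{drift}
\sum_B\|w_B\|_1\osc_Bf\le16K^2b .
\end{equation}
\end{lemma}

\begin{proof}
There are at most $n/b+K$ windows, each with at most $2K^2+1$ cells, and the range of a cell has two endpoints. This gives the number of blocks. A piece meets the range of at most one positive and at most one negative cell, and is contained in each range that it meets. This gives the block size. Clearly $|\tilde a_i|\le2K$, $|w_i|\le4K$ and $\Delta\le Kb$.

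Fix a stratum. We may assume $M>0$. Since $\tilde a$ sums to zero in each window, the positive units of window $t$ occupy $[M_{t-1}+\Delta,M_t+\Delta)$ and its negative units occupy $[M_{t-1},M_t)$. A block drawn from one cell has $w_B=0$. Any other block has positive units from a window $t_1$ and negative units from a window $t_2$, and its piece lies in
\begin{equation}\label{piece}
[M_{t_1-1}+\Delta,\,M_{t_1}+\Delta)\cap[M_{t_2-1},\,M_{t_2}).
\end{equation}
Hence $M_{t_1}\le M_{t_1-1}+\Delta<M_{t_2}$, so $t_1<t_2$. Centring in the block preserves the two signs. This proves admissibility.

The points $\Delta$ and $M$ are cuts. For a piece inside $[\Delta,M)$, the total length of the positive units positioned in it is within $2K$ of the length of the piece. The same holds for the negative units. So $|\sum_{i\in B}\tilde a_i|\le4K$, and the block contributes at most $16K^2$ to $\|w-\tilde a\|^2$. The other pieces lie in $[0,\Delta)$ or $[M,M+\Delta)$. Their units have total length at most $2(\Delta+2K)$, so together they contribute at most $4K(\Delta+2K)\le12K^2b$. Summing over blocks and strata gives \eqref{close}.

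Within a stratum, $f$ is a constant plus a nonnegative combination, with total weight at most one, of indicators of final segments of $\pi$. It is therefore enough to bound the contribution of the stratum to \eqref{drift} by $16Kb$ for such an indicator. Let the segment start in window $t$. A block with $w_B\ne0$ and $\osc_Bf=1$ has $t_1\le t\le t_2$. By \eqref{piece} its piece lies in $[M_{t-1},M_t+\Delta)$, an interval of length at most $2\Delta$. The units positioned there have total length at most $2(2\Delta+2K)\le8Kb$. Since $\|w_B\|_1\le2\|\tilde a_B\|_1$, the bound follows.
\end{proof}

\begin{lemma}\label{fitlemma}
Suppose that Assumption~\ref{model} and $H_0$ hold, and let $\pi_0\in\Pi$ be correct. Then $\PP(\pi_0\in\C)\ge1-\delta$. If the $U_i$ are i.i.d.\ and $f_\pi$ attains $\RSS(\pi)$, then with probability at least $1-\delta$ we have $\|f_\pi-\E v\|^2\le4R$ for all $\pi\in\C$.
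\end{lemma}

\begin{proof}
In the exchangeable case, permuting the errors at random within each stratum leaves their distribution unchanged. By conditioning, we may thus suppose that they are fixed values, permuted uniformly and independently within strata. In this case and in the i.i.d.\ case, put $m=\E v$ and $e=v-m$. Both halves of $m$ are nondecreasing along $\pi_0$ within strata. We claim that
\begin{equation}\label{subg}
\E\exp(u'e)\le\exp(\|u\|^2/2),\qquad u\in\R^{2n}.
\end{equation}
For i.i.d.\ errors this follows from Hoeffding's lemma.

For permuted errors we use the following result of \citet{joagdev}. If $(W_i)$ is a uniformly random permutation of a real vector, then $\E\prod_iF_i(W_i)\le\prod_i\E F_i(W_i)$ for nonnegative functions $F_i$ that are all nondecreasing or all nonincreasing.

Fix a stratum, $k\in\{1,2\}$ and $s\in[0,1]$. The event $\{v_i^k>s\}$ has the form $\{U_i\in A_i\}$, and the sets $A_i$ are nested because $h$ is monotone. Its indicator $I_i$ is therefore a nondecreasing function of $W_i=\#\{j:U_i\in A_j\}$. The cited inequality and Hoeffding's lemma give $\E\exp\{u'(I-\E I)\}\le\exp(\|u\|^2/8)$ when all $u_i$ have the same sign. Splitting a general $u$ by sign and using the Cauchy--Schwarz inequality gives the bound $\exp(\|u\|^2/4)$. By Jensen's inequality over $s$ and independence of the strata, the same bound holds for $e^k=v^k-m^k$. A second use of Cauchy--Schwarz, over $k$, proves \eqref{subg}.

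Let $\F=\bigcup_{\pi\in\Pi}\F_\pi$. A nondecreasing grid-valued sequence is determined by how many of its terms lie below each of $L$ levels, so $|\F|\le N(n+1)^{2KL}$. Put $t=(R-L)/2$. For $d=f-m$, the Chernoff bound from \eqref{subg} with $u=\pm d/2$ gives $\PP(2|e'd|>\|d\|^2/2+t)\le2e^{-t/4}$. Hence, with probability at least $1-\delta$, every $f\in\F$ satisfies
\[
\tfrac12\|f-m\|^2-t\ \le\ \|v-f\|^2-\|e\|^2\ \le\ \tfrac32\|f-m\|^2+t .
\]
Rounding $m$ to the grid gives a member of $\F_{\pi_0}$ at squared distance at most $n/(2L^2)\le L/2$ from $m$. So $\RSS(\pi_0)\le\|e\|^2+3L/4+t$, while $\RSS(\pi)\ge\|e\|^2-t$ for all $\pi$. This shows that $\pi_0\in\C$. For $\pi\in\C$ we get $\frac12\|f_\pi-m\|^2\le3L/4+2t+R\le2R$.
\end{proof}

\section{Proofs of the results}\label{appproofs}

\noindent\textbf{Proof of Proposition \ref{basic}.}
For a block with nonzero weights, choose $\eta_B$ between the largest $\eta_i$ with $w_i>0$ and the smallest $\eta_i$ with $w_i<0$. For other blocks choose $\eta_B$ arbitrarily. Define $y_i^*$ like $y_i$, with $h(\eta_B,U_i)$ in place of $Y_i$. The distribution of $y^*$ is invariant under $G$, so its permutation $p$-value $\pv^*$ satisfies $\PP(\pv^*\le\alpha\mid x,Z)\le\alpha$. For $g\in G$,
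\[
\sum_iw_iy_i-\sum_iw_iy_{g(i)}=\sum_i(w_i-w_{g^{-1}(i)})\,y_i .
\]
If $w_i>0$, the coefficient of $y_i$ is nonnegative and $y_i\le y_i^*$. If $w_i<0$, it is nonpositive and $y_i\ge y_i^*$. If $w_i=0$, it vanishes. So replacing $y$ by $y^*$ cannot decrease this difference, and $\pv\ge\pv^*$. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{valid}.}
Condition on $(x,Z)$ and on the rounding, and let $\pi_0\in\Pi$ be correct. Rejection implies that $\pi_0\notin\C$ or $\pv_{\pi_0}\le\alpha-\delta$. The first event has probability at most $\delta$ by Lemma~\ref{fitlemma}. The second has probability at most $\alpha-\delta$ by Lemma~\ref{blocklemma} and Proposition~\ref{basic}. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{equiv}.}
We work under $H_0$ and use two standard bounds. Let $\zeta$ be a random vector with $\E\exp(u'\zeta)\le\exp(C\|u\|^2)$ for all $u$. For $J$ fixed vectors $u_j$ of norm at most one, and $J$ fixed orthogonal projections $Q_j$ of rank at most $k$,
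\begin{equation}\label{maximal}
\max_j|u_j'\zeta|=O_P\big(\sqrt{\log2J}\big),\qquad\max_j\|Q_j\zeta\|^2=O_P(k+\log2J).
\end{equation}
The first is a union bound. The second follows by applying the first to $1/2$-nets, of size at most $5^k$, of the unit spheres in the ranges of the $Q_j$.

Put $H=D+Kn^{1/3}\log n$. Then $R$ and $\log|\F|$ are $O(H)$, and
\[
H=o(\sqrt n/K^{10}),\qquad b=O(\sqrt n/K^4),\qquad r=O(K^6\sqrt n).
\]
Let $\omega$ be the vector of rounding errors, and put $\zeta=\xi+\omega$ and $\rho=\hat x-\E x$. Conditioning on $x$ shows that \eqref{maximal} applies to $\zeta$. Put $m=\E v$, $e=v-m$ and $d_\pi=f_\pi-m$. The vector $e$ satisfies \eqref{subg} and is independent of $(x,a)$, which determines all weights and blocks. By (i) and Lemma~\ref{fitlemma}, with probability tending to one we have $a=\zeta-\rho$ and $\|d_\pi\|^2\le4R$ for all $\pi\in\C$. We work on this event.

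\emph{The weights.} The vector $a-\tilde a_\pi$ is the image of $a$ under averaging within windows, a nonrandom projection of rank at most $n/b+K$. By \eqref{maximal}, (ii) and \eqref{close},
\begin{equation}\label{wa}
\max_{\pi\in\Pi}\|w_\pi-a\|^2=O_P(K^8\sqrt n).
\end{equation}

\emph{The observed statistic.} Since $y=e^1+f^1_\pi-d^1_\pi$,
\[
w_\pi'y-a'e^1=(w_\pi-a)'e^1-(w_\pi-a)'d_\pi^1+w_\pi'f_\pi^1-a'd_\pi^1 .
\]
We bound the four terms uniformly in $\pi\in\C$. The first is $O_P(K^4n^{1/4}H^{1/2})$, by \eqref{wa} and by \eqref{maximal} applied to $e^1$ given $(x,a)$. The second has the same order by Cauchy--Schwarz. The third is at most $16K^2b$ in absolute value by \eqref{drift}, because $w_\pi$ sums to zero in each block. For the fourth, $d_\pi$ lies in a nonrandom set of at most $|\F|$ vectors of norm at most $2\sqrt R$. Hence $\zeta'd_\pi^1=O_P(H)$ by \eqref{maximal}, and $\rho'd_\pi^1=O_P(H)$ by (ii). All four terms are thus $o_P(\sqrt n/K)$.

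Put $s_i^2=\var\psi_i(Y_i)$. Then $s_i^2\le K^2$, and $\sum_is_i^2=O(n)$ by (iii). Given $(x,a)$, the difference $Ka'e^1-\sum_i\xi_i\ell_i$ has mean zero and variance at most
\begin{equation}\label{condvar}
3\sum_i\big[\omega_i^2s_i^2+\rho_i^2s_i^2+\xi_i^2\var\{\psi_i(Y_i)-\ell_i\}\big]=O(n/K^2)+O_P(K^2D)+o_P(n)=o_P(n).
\end{equation}
Consequently
\begin{equation}\label{stat}
\max_{\pi\in\C}\Big|Kw_\pi'y-\sum_i\xi_i\ell_i\Big|=o_P(\sqrt n).
\end{equation}

\emph{The permutation variance.} The triangle inequality for conditional standard deviations and \eqref{condvar} give $\sum_ia_i^2s_i^2=\sum_i\xi_i^2\,\E\ell_i^2+o_P(n)$. The Lindeberg condition implies $\max_i\E\ell_i^2=o(n)$, so the last sum has variance $o(n^2)$. Hence
\begin{equation}\label{target}
\sum_ia_i^2s_i^2=\sigma_n^2+o_P(n).
\end{equation}
We now drop the index $\pi$, and all bounds are uniform in $\pi\in\C$. Let $Q$ be the projection that averages within blocks. For $g$ uniform on $G$, the variance of $\sum_iw_iy_{g(i)}$ is
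\[
\Sigma=\sum_{B:\,w_B\neq0}\frac{|B|}{|B|-1}\sum_{i\in B}w_i^2\big\{(Qv^2)_i-(Qv^1)_i^2\big\}.
\]
Replacing the factors $|B|/(|B|-1)$ by one changes $\Sigma$ by $O(K^2r)$. For $k=1,2$,
\[
Qv^k-m^k=Qe^k+(I-Q)d^k-(I-Q)f^k .
\]
By \eqref{maximal} given $(x,a)$, we have $\|Qe^k\|^2=O_P(r+H)$. Together with \eqref{drift} this yields
\[
\sum_iw_i^2\,|(Qv^k-m^k)_i|\le16K^2\sqrt n\,(\|Qe^k\|+\|d^k\|)+64K^3b=O_P(K^5n^{3/4}).
\]
By \eqref{wa}, also $\sum_i|w_i^2-a_i^2|\le5K\sqrt n\,\|w-a\|=O_P(K^5n^{3/4})$. The entries of $Qv^k$ and $m^k$ lie in $[0,1]$, and $\E v_i^2-(\E v_i^1)^2=s_i^2/K^2$. Using \eqref{target} and $K=O(\log n)$, we conclude that
\begin{equation}\label{permvar}
\max_{\pi\in\C}|K^2\Sigma_\pi-\sigma_n^2|=o_P(n).
\end{equation}

\emph{Conclusion.} Given the data, $K\sum_iw_iy_{g(i)}$ is a sum of independent block terms. Each has mean zero and is bounded by $8K^2b=o(\sqrt n)$. The Berry--Esseen inequality, \eqref{stat} and \eqref{permvar} give
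\[
\max_{\pi\in\C}\big|\pv_\pi-\{1-\Phi(S_n)\}\big|=o_P(1).
\]
For every $A>0$,
\[
\E\big(\xi_i^2\ell_i^2\one\{|\xi_i\ell_i|>\epsilon\sqrt n\}\big)\le\E\big(\xi_i^2\one\{|\xi_i|>A\}\big)\E\ell_i^2+\E\xi_i^2\,\E\big(\ell_i^2\one\{|\ell_i|>\epsilon\sqrt n/A\}\big).
\]
So the $\xi_i\ell_i$ satisfy the Lindeberg condition, and $S_n$ is asymptotically standard normal. Since $\C$ is nonempty and $\delta\to0$, it follows that $\PP(\phi_n\ne\phi_n')\to0$ and $\E\phi_n\to\alpha$. Contiguity transfers the first statement to the other sequences. \qed

\bigskip
\noindent\textbf{Proof of Corollary \ref{canonical}.}
The $Y_i$ have bounded fourth moments and variances bounded away from zero. This gives Assumption~\ref{asym} and condition (iii). The least squares fit satisfies $\E\|\hat x-\E x\|^2=O(p)$. In case (a), for large $n$ truncation does not increase this error, and it ensures condition (i). In case (b) the residuals are uniformly sub-Gaussian, so their maximum is $O_P(\sqrt{\log n})$ and (i) holds again. In both cases (ii) holds with $D=2p\log n$. \qed

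\bigskip
\noindent\textbf{Proof of Proposition \ref{adapt}.}
Rescaling the linear predictor multiplies $\ell$ by a positive constant and leaves $\phi_n'$ unchanged, so we may take $c=1$. Let $\tilde\ell(y,\eta)=\ell(y,\eta)+q'(\eta)/q(\eta)$ be the $\eta$-derivative of the joint log-density of $(Y_1,\eta_1)$. It is square integrable and nondecreasing in $y$. Integration by parts gives $\E(g_j\tilde\ell)=-\E\,\partial_\eta g_j$. Taking $g_j$ free of $y$ shows that $\E(\ell_1\mid\eta_1)=0$. With norms in $L^2$ of the distribution of $(Y_1,\eta_1)$, it also follows that
\begin{equation}\label{matching}
\E(g_j^2+2\partial_\eta g_j)=\|g_j-\tilde\ell\|^2-\|\tilde\ell\|^2 .
\end{equation}

Next, $\inf_j\|g_j-\tilde\ell\|=0$. Indeed, after truncating and rounding its values, $\tilde\ell$ is a constant plus a positive combination of indicators of sets whose sections at each $\eta$ are upper half-lines. Each such indicator is a pointwise limit of functions $\one\{y>t(\eta)\}$, where $t$ is measurable and takes finitely many rational values. The indicators of the level sets of $t$, and the constant, can be approximated in $L^2$ from the countable family.

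The pilot criterion differs from \eqref{matching} by $O_P\{Kn^{-\kappa/2}+K^2(\log n/n)^{1/2}\}=o_P(1)$, uniformly over the at most $K$ candidates. The first term accounts for the use of $z_i'\hat\gamma$ in place of $\eta_i$, and the second for sampling. Every fixed $g_j$ is eventually a candidate. Therefore $\|\hat g-\tilde\ell\|\to0$ in probability.

For large $K$, the bounds on the derivative and support of $\hat g$ give
\[
|\hat g(Y_i,\bar\eta_i)-\hat g(Y_i,\eta_i)|\le K^{1/4}\big(K^{-1/2}+|z_i'\hat\gamma-\eta_i|\big).
\]
Hence the mean square of $\psi_i(Y_i)-K/2-\tilde\ell(Y_i,\eta_i)$, given the pilot, tends to zero in probability. Since $\tilde\ell-\ell$ depends on $\eta$ only,
\[
\sum_i\var\{\psi_i(Y_i)-\ell_i\mid Z,\text{pilot}\}=o_P(n).
\]
The pairs $(Y_i,\eta_i)$ are i.i.d.\ with a fixed distribution, so the conditions on $\ell_i$ and $\sigma_n$ in Assumption~\ref{asym} hold in probability, conditionally on $Z$. Conditions (i) and (ii) of Theorem~\ref{equiv} hold as in Corollary~\ref{canonical}. Every subsequence thus has a further subsequence along which Theorem~\ref{equiv} applies almost surely, given $Z$ and the pilot. Dominated convergence gives the result under $H_0$, and contiguity gives the rest. \qed

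\bigskip
\noindent\textbf{Proof of Theorem \ref{lower}.}
Define $\varepsilon$ by $\operatorname{logit}(1/2+\varepsilon)=\tau/\sqrt n$, so that $\varepsilon\sim\tau/(4\sqrt n)$. Consider two distributions of a pair $(x_i,Y_i)$. Let $P_1$ be the point mass at $(1,1)$. Under $P_0$, let the coordinates be independent Bernoulli variables with means $(1/2-\varepsilon)/(1-\varepsilon)$ and $1/2$. The mixture $\bar P=(1-\varepsilon)P_0+\varepsilon P_1$ gives mass $1/4$ to each of $(0,0)$ and $(0,1)$, and mass $1/4+\varepsilon/2$ to $(1,1)$. So $\mathbb Q_n=\bar P^{\,n}$.

For a set $S$ of units, let $\PP_S$ be the product measure with factors $P_1$ on $S$ and $P_0$ elsewhere. Call $S$ \emph{separable} if there are $\gamma$ and $c_0$ with $z_i'\gamma>c_0$ on $S$ and $z_i'\gamma<c_0$ off $S$. In that case, take log odds $t(z_i'\gamma-c_0)+t^2V_i$ in \eqref{small} and let $t\to\infty$. In the limit $Y_i=1$ on $S$ and $Y_i=V_i$ elsewhere, which is the distribution of $Y$ given $x$ under $\PP_S$. The sample space is finite, so
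\begin{equation}\label{sep}
\E_{\PP_S}\tilde\phi_n\le\alpha\qquad\text{for every separable }S.
\end{equation}

(a) \emph{The design.} Let $m=\lceil1/\varepsilon\rceil$. Replacing $\varepsilon$ by $1/m$ changes it by $O(1/n)$, and hence changes $\mathbb Q_n$ by $O(n^{-1/2})$ in total variation. So we may assume $\varepsilon=1/m$. Put
\[
J=\lfloor(\log n)/4\rfloor,\qquad T=\lfloor m/J\rfloor,\qquad k=\lfloor n/(Jm)\rfloor .
\]
Form $k$ disjoint groups of $Jm$ units. Identify each group with the grid of integer points $(j,l)$, $0\le j<J$, $0\le l<m$. Give each group $15$ covariates, equal to the monomials of degree at most four in $(j,l)$ on the group and to zero elsewhere. Since $15k\sim15\tau\sqrt n/\log n$, this uses at most $p$ columns for large $n$. The other columns are arbitrary.

For integers $0\le\theta<T$ and $0\le c<m$, define a \emph{line} as the set of grid points with $l\equiv\theta j+c\pmod m$. Because $0\le\theta j+c<2m$, the line is the zero set in the grid of the integer-valued polynomial
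\[
F(j,l)=(l-\theta j-c)(l-\theta j-c+m).
\]
The quartic $1-2F^2$ equals $1$ on the line and is at most $-1$ on the rest of the grid. So a union $S$ of one line from each group is separable, with $c_0=1/2$. Choose the pairs $(\theta,c)$ uniformly and independently across groups, and let $\mathbb M_n$ be the average of $\PP_S$. By \eqref{sep}, it suffices to show that the chi-squared divergence $\chi^2(\mathbb M_n,\mathbb Q_n)$ tends to zero.

\emph{The divergence.} We use the second moment method \citep{ingster}. For $s\in\{0,1\}$ we have $P_s=\bar P+(s-\varepsilon)(P_1-P_0)$. Put
\[
\nu=\sum_{\{0,1\}^2}\frac{(P_1-P_0)^2}{\bar P}=\frac{1/\bar P(1,1)-1}{(1-\varepsilon)^2}\to3 .
\]
For independent copies $S$ and $S'$ with indicators $s_i$ and $s_i'$,
\[
1+\chi^2(\mathbb M_n,\mathbb Q_n)=\E\prod_{i=1}^n\{1+\nu(s_i-\varepsilon)(s_i'-\varepsilon)\}.
\]
Fewer than $Jm$ units lie outside the groups. They contribute a factor of at most $(1+\nu\varepsilon^2)^{Jm}\to1$.

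Within a group, each of the two lines has exactly one point for each value of $j$. According as these two points coincide or differ, the $m$ units with that value of $j$ contribute
\begin{align*}
A_1&=\{1+\nu(1-\varepsilon)^2\}(1+\nu\varepsilon^2)^{m-1}=1+\nu+O(\varepsilon),\\
A_0&=\{1-\nu\varepsilon(1-\varepsilon)\}^2(1+\nu\varepsilon^2)^{m-2}=1-\nu\varepsilon+O(\varepsilon^2).
\end{align*}
For large $n$ we have $A_0\le1\le A_1\le5$. Let $I$ be the number of points common to the two lines. Then $\E I=J\varepsilon$, because $c$ is uniform. If the lines meet at $j\ne j'$, then $(\theta-\theta')(j-j')$ is a multiple of $m$ of absolute value less than $m$. This forces $\theta=\theta'$ and then $c=c'$. So $I\le1$ unless the lines are equal, which has probability $1/(Tm)=O(J\varepsilon^2)$. The factor of one group is therefore
\begin{align*}
\E\big(A_1^IA_0^{J-I}\big)&\le A_0^J\{1+J\varepsilon(A_1/A_0-1)\}+\frac{5^J}{Tm}\\
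&\le\exp\{-\nu J\varepsilon+\nu J\varepsilon+O(J\varepsilon^2)\}+O(5^JJ\varepsilon^2)=1+O(5^JJ\varepsilon^2).
\end{align*}
The groups are independent, and
\[
k\,5^JJ\varepsilon^2\le5^Jn\varepsilon^3=O\big(n^{(\log5)/4-1/2}\big)\to0,
\]
since $\log5<2$. Hence $\chi^2(\mathbb M_n,\mathbb Q_n)\to0$.

(b) Let $S$ contain each unit independently with probability $\varepsilon$, independently of $Z$. The average of $\PP_S$ is then exactly $\mathbb Q_n$. By \eqref{sep}, it suffices to show that $S$ is separable with probability tending to one.

We have $k:=|S|=\{1+o_P(1)\}\tau\sqrt n/4$. Let $Z_S$ consist of the rows in $S$ and take $\gamma=Z_S'(Z_SZ_S')^{-1}\one$, so that $z_i'\gamma=1$ on $S$. Given $S$, the squared norm $\|\gamma\|^2=\one'(Z_SZ_S')^{-1}\one$ is distributed as $k$ divided by a $\chi^2_{p-k+1}$ variable. Hence $\|\gamma\|^2\le1/(3\log n)$ with probability tending to one. Given $S$ and $Z_S$, the remaining $z_i'\gamma$ are $N(0,\|\gamma\|^2)$. On the event just described, the conditional probability that one of them is at least $0.9$ is at most $n\exp(-1.2\log n)\to0$. So $S$ is separable with $c_0=0.9$, with probability tending to one. \qed

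\begin{thebibliography}{99}
\small

\bibitem[Ai and Niu(2026)]{ainiu}
Ai, J. and Niu, Z. Conditional independence testing through marginal permutation. arXiv:2611.03255, 2026.

\bibitem[Balabdaoui et~al.(2019)]{balabdaoui}
Balabdaoui, F., Durot, C., and Jankowski, H. Least squares estimation in the monotone single index model. \emph{Bernoulli}, 25, 2019.

\bibitem[Berger and Boos(1994)]{berger}
Berger, R.~L. and Boos, D.~D. P values maximized over a confidence set for the nuisance parameter. \emph{Journal of the American Statistical Association}, 89, 1994.

\bibitem[Bickel(1982)]{bickel}
Bickel, P.~J. On adaptive estimation. \emph{The Annals of Statistics}, 10, 1982.

\bibitem[Brillinger(1983)]{brillinger}
Brillinger, D.~R. A generalized linear model with ``Gaussian'' regressor variables. In \emph{A Festschrift for Erich L. Lehmann}. Wadsworth, 1983.

\bibitem[Cand\`es et~al.(2018)]{candes}
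Cand\`es, E., Fan, Y., Janson, L., and Lv, J. Panning for gold: `model-X' knockoffs for high dimensional controlled variable selection. \emph{Journal of the Royal Statistical Society: Series B}, 80, 2018.

\bibitem[Caughey et~al.(2023)]{caughey}
Caughey, D., Dafoe, A., Li, X., and Miratrix, L. Randomisation inference beyond the sharp null: bounded null hypotheses and quantiles of individual treatment effects. \emph{Journal of the Royal Statistical Society: Series B}, 85, 2023.

\bibitem[De~Santis et~al.(2025)]{desantis}
De~Santis, R., Goeman, J.~J., Hemerik, J., Davenport, S., and Finos, L. Inference in generalized linear models with robustness to misspecified variances. \emph{Journal of the American Statistical Association}, 2025. arXiv:2209.13918.

\bibitem[Elekes(2002)]{elekes}
Elekes, G. Sums versus products in number theory, algebra and Erd\H{o}s geometry. In \emph{Paul Erd\H{o}s and his Mathematics II}. Bolyai Society, 2002.

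\bibitem[Guan(2024)]{guan}
Guan, L. A conformal test of linear models via permutation-augmented regressions. \emph{The Annals of Statistics}, 52, 2024.

\bibitem[Hemerik et~al.(2020)]{hgf}
Hemerik, J., Goeman, J.~J., and Finos, L. Robust testing in generalized linear models by sign flipping score contributions. \emph{Journal of the Royal Statistical Society: Series B}, 82, 2020. arXiv:1909.03796.

\bibitem[Hore et~al.(2025)]{hore}
Hore, R., Soloff, J.~A., Barber, R.~F., and Samworth, R.~J. Testing conditional independence under isotonicity. arXiv:2501.06133, 2025.

\bibitem[Hyv\"arinen(2005)]{hyvarinen}
Hyv\"arinen, A. Estimation of non-normalized statistical models by score matching. \emph{Journal of Machine Learning Research}, 6, 2005.

\bibitem[Ingster and Suslina(2003)]{ingster}
Ingster, Y.~I. and Suslina, I.~A. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.

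\bibitem[Joag-Dev and Proschan(1983)]{joagdev}
Joag-Dev, K. and Proschan, F. Negative association of random variables with applications. \emph{The Annals of Statistics}, 11, 1983.

\bibitem[Karlin(1968)]{karlin}
Karlin, S. \emph{Total Positivity}. Stanford University Press, 1968.

\bibitem[Kim et~al.(2022)]{kim}
Kim, I., Neykov, M., Balakrishnan, S., and Wasserman, L. Local permutation tests for conditional independence. \emph{The Annals of Statistics}, 50, 2022.

\bibitem[Lei and Bickel(2021)]{leibickel}
Lei, L. and Bickel, P.~J. An assumption-free exact test for fixed-design linear models with exchangeable errors. \emph{Biometrika}, 108, 2021.

\bibitem[Shah and Peters(2020)]{shah}
Shah, R.~D. and Peters, J. The hardness of conditional independence testing and the generalised covariance measure. \emph{The Annals of Statistics}, 48, 2020.

\bibitem[Wen et~al.(2025)]{wen}
Wen, K., Wang, T., and Wang, Y. Residual permutation test for regression coefficient testing. \emph{The Annals of Statistics}, 53, 2025. arXiv:2211.16182.

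\end{thebibliography}

\end{document}
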